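# OBSTACLE PROBLEMS WITH COHESION: OPTIMAL-ORDER ENERGY ESTIMATES THAT ARE UNIFORM IN THE COHESION LENGTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy of a membrane adhering to an obstacle is nonconvex, and its minimizers form a layer whose width is of the order of the cohesion length $\delta$. Linear finite elements of size $h\le\delta$ can miss the minimal energy by $ch^2/\delta$. It is shown that the same elements, composed with the one-dimensional profile of the layer, have the energy error $O(h^2)$, with one constant for all concave cohesion laws of a given magnitude. This covers the Dugdale law for all $0<\delta\le1$ and its brittle limit, the Alt–Caffarelli functional. The domain is a convex polytope of any dimension, the load is Lipschitz, the obstacle is smooth and lies strictly below the rim of the membrane, and the mesh is quasi-uniform. No uniqueness, smallness condition, or regularity of the free boundary is assumed. On uniformly acute meshes an averaged form of the discrete energy is submodular. A state within $O(h^2|\log h|^2)$ of the global minimum is then found with a number of energy evaluations that is polynomial in $1/h$ and independent of the law.

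**Key words.** obstacle problem with cohesion, hemivariational inequality, Alt–Caffarelli functional, uniform error estimate, nonlinear finite element method, submodular minimization

**AMS subject classifications.** 49J40, 65N30, 35R35, 90C26

## 1. Introduction.

This paper concerns the approximation of nonconvex problems of the form

$$\text{(MP)}\qquad \text{minimize }\ T(w)=\int_\Omega\Big(\frac12|\nabla w|^2+g(w)-fw\Big)\mathrm dx\quad\text{subject to } w\ge0,\ \ w=b\text{ on }\partial\Omega .$$

Here $w$ is the gap between a membrane and a rigid obstacle, and the concave function $g$ is the work needed to open that gap. The model case is the Dugdale law

$$\text{(DL)}\qquad g(w)=\gamma\min(w/\delta,1),$$

for which the optimality condition is a hemivariational inequality with a downward jump. Hintermüller, Kovtunenko, and Kunisch [16] studied this problem and solved its discretization by a primal-dual active set method. They emphasize that $\delta$ is small in applications. They also employ adaptive meshes and report experimental convergence rates, without an error analysis. As $\delta\to0$, (DL) becomes the brittle law

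$$\text{(BL)}\qquad g(w)=\gamma\,\mathbf 1_{\{w>0\}},$$

and $T$ becomes the functional of Alt and Caffarelli [1].

Two difficulties stand in the way of useful error estimates. The first is nonconvexity. The optimal-order theory for hemivariational inequalities requires $g'$ to decrease at a rate smaller than the coercivity constant; see [13], [14], [20]. That condition makes $T$ strictly convex, and (DL) violates it for every $\delta$. Without it, the classical theory [15] gives convergence of subsequences but no rate.

The second difficulty is the small length. For fixed $\delta$, concavity and Falk's argument [10] bound the energy error of linear elements by $C(\delta)h^2$. The constant deteriorates as $\delta\to0$: in section 6 we give data for which the error is at least $ch^2/\delta$ whenever $h\le\delta\le\delta_0$. This reflects the familiar engineering rule that the mesh has to resolve the cohesive zone [26].

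We show that the rule can be dispensed with. Let $\Phi$ be the planar profile of the law, defined by $\Phi'=\sqrt{2g(\Phi)}$, and let $V_h$ be the space of linear elements vanishing on $\partial\Omega$. We minimize $T$ over

$$\mathcal K_h=\{\Phi(\beta-U_h):\ U_h\in V_h\},\qquad \Phi(\beta)=b .$$

No degrees of freedom are added, and the mesh is chosen without knowledge of the contact set. Our main result, Theorem 2, states that

$$\text{(EE)}\qquad 0\le\inf_{\mathcal K_h}T-\min T\le Ch^2 .$$

It holds on quasi-uniform meshes of a convex polytope in $\mathbb R^d$, for every Lipschitz load $f$ and every positive $b\in C^2(\overline\Omega)$. *The constant is the same for all nonnegative concave laws with $g(0)=0$ and $g(1)$ between two fixed positive numbers.* In particular, no relation between $h$ and $\delta$ is needed. Minimizers may be nonunique or degenerate, and their free boundaries may be singular, as can happen for (BL) in high dimensions [7]. The order $h^2$ is optimal for $\mathcal K_h$.

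The substitution $w=\Phi(v)$ is a known device. Glasner [11] proposed it for phase field computations, and it is standard for the power laws of Alt and Phillips [2]; see [8], [18]. For (BL) it produces a level set method with cut elements, related to [4]. Convergence rates for Bernoulli-type shape optimization are available near a smooth solution with a coercive shape Hessian [9]. We are not aware of an estimate such as (EE) that is uniform in $\delta$, nor of one for (BL) without assumptions on the solution.

The proof does not use free boundary regularity theory. It rests on an exact formula for the change of energy when the layer is moved into the detached region. A gradient bound of Modica type [21] shows that the main term of this formula has almost one sign, and minimality bounds that term from the other side. This gives two things at once. Moving the layer by $s$ costs only $O(s^2)$, and $v$ satisfies a weighted $H^2$ estimate uniformly in $g$. The latter is akin to the stability inequalities of [5], [18], [24]. After moving the layer by a few mesh widths, one can interpolate $v$ without extending it across the free boundary.

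The analysis in [16] relies on an $M$-matrix property, which the substitution need not preserve. On uniformly acute meshes we recover the corresponding order structure by averaging over dilations of $U_h$, at the price of a factor $|\log h|^2$ in (EE). Global minimization then reduces to submodular minimization, in the manner of [3], [17].

Section 2 introduces the laws and their profiles. The uniform estimates are derived in section 3. Section 4 contains the proof of (EE), together with error bounds for the displacement and the contact set on average over a parameter. The algorithm is the subject of section 5, and lower bounds are given in section 6. All results concern scalar problems and global minimizers. Numerical experiments are not part of this paper.

## 2. Cohesion laws and the transformed problem.

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded open convex polytope, and assume

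$$f\in C^{0,1}(\overline\Omega),\qquad b\in C^2(\overline\Omega),\qquad \min_{\overline\Omega} b>0 . \tag{1}$$

In [16] the unknown is a displacement $u\in H_0^1(\Omega)$ above an obstacle $\psi$, under a load $f_0$. With unit stiffness, the substitution $w=u-\psi$ and $f=f_0+\Delta\psi$ leads to (MP), up to an additive constant. Condition (1) holds if $f_0$ is Lipschitz, $\psi\in C^{2,1}(\overline\Omega)$, and $\psi<0$ on $\partial\Omega$. Then $b$ is any positive $C^2$ extension of $-\psi|_{\partial\Omega}$.

Fix $0<\gamma_0\le\gamma_1$. By a *law* we mean a function

$$g:[0,\infty)\to[0,\infty)\ \text{ concave},\qquad g(0)=0,\qquad \gamma_0\le g(1)\le\gamma_1 . \tag{2}$$

A jump at $0$ is allowed. Examples are (DL) with $0<\delta\le1$, (BL), and $\gamma w^p$ with $0<p\le1$. Every law is nondecreasing and lower semicontinuous, and satisfies $\gamma_0\min(w,1)\le g(w)\le\gamma_1\max(w,1)$. By the direct method, $T$ attains its minimum $m$ on

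$$\mathcal K=\{w\in b+H^1_0(\Omega):\ w\ge0\}.$$

Unless stated otherwise, constants depend only on $\Omega$, $b$, $\|f\|_{C^{0,1}}$, $\gamma_0$, $\gamma_1$, and the mesh regularity. They do not depend on $g$ or $h$. We write $t_\pm=\max(\pm t,0)$.

Define

$$\Theta(w)=\int_0^w\frac{\mathrm dy}{\sqrt{2g(y)}},\qquad \Phi(t)=\Theta^{-1}(t_+),\qquad \varphi=\sqrt{2g(\Phi)},\qquad a=\varphi^2 . \tag{3}$$

The function $\Theta$ is an increasing bijection of $[0,\infty)$, and $\Phi'=\varphi$ away from $0$. For (DL) we obtain

$$\Phi(t)=\frac{\gamma}{2\delta}t_+^2\quad\text{if } t\le \delta\sqrt{2/\gamma},\qquad \Phi(t)=\sqrt{2\gamma}\,t-\delta\quad\text{otherwise}.$$

For (BL) we obtain $\Phi(t)=\sqrt{2\gamma}\,t_+$.

**Lemma 1.** *On $[0,\infty)$ the function $\varphi$ is nondecreasing and concave. For $t>0$ and $\lambda\ge1$, with right derivatives,*

$$\varphi'=g'(\Phi),\qquad t\varphi'(t)\le\varphi(t),\qquad \varphi(\lambda t)\le\lambda\varphi(t),\qquad \varphi+\varphi'\ge c . \tag{4}$$

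*For $0<t\le t_1$, with constants depending also on $t_1$,*

$$ct\le\varphi(t)\le C,\qquad \Phi(t)\le t\varphi(t)\le Ca(t). \tag{5}$$

*Proof.* The chain rule gives $\varphi'=g'(\Phi)$, which is nonnegative and nonincreasing. This proves concavity and the first three relations in (4). At $t_*=\Theta(1)$, both $t_*$ and $\varphi(t_*)$ lie in $[c,C]$. Hence $c\min(t,1)\le\varphi(t)\le C\max(t,1)$, and (5) follows. The last relation in (4) is clear for $t\ge t_*$. For $t<t_*$ it follows from $\varphi(t_*)\le\varphi(t)+t_*\varphi'(t)$. ∎

Put $\beta=\Theta(b)$. Since $g'(w)\le g(w)/w$, there is a constant $\beta_0>0$ with

$$\beta\ge\beta_0,\qquad \|\beta\|_{W^{2,\infty}(\Omega)}\le C .$$

If $v$ is Lipschitz and $v=\beta$ on $\partial\Omega$, then $\Phi(v)\in\mathcal K$ and

$$E(v):=T(\Phi(v))=\int_\Omega\Big(\frac12a(v)\big(|\nabla v|^2+1\big)-f\Phi(v)\Big)\mathrm dx . \tag{6}$$

We call a law *regular* if it is $C^\infty$ on $[0,\infty)$ and linear near $0$.

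**Lemma 2.** *For every law $g$ there are regular laws $g_\varepsilon\le g$, satisfying (2) with $\gamma_0/2$ in place of $\gamma_0$, with the following properties as $\varepsilon\to0$. We have $\beta_\varepsilon\to\beta$ in $C^1(\overline\Omega)$, $\Phi_\varepsilon\to\Phi$ locally uniformly on $\mathbb R$, and $a_\varepsilon\to a$ locally uniformly on $\mathbb R\setminus\{0\}$.*

*Proof.* For $\varepsilon\le1/2$, let $\hat g$ arise from $g$ by replacing it with its chord on $[0,\varepsilon]$. Let $g_\varepsilon(w)$ be the average of $\hat g(\lambda w)$ with respect to a smooth probability density in $\lambda$ supported in $(1-\varepsilon,1)$. Then $g_\varepsilon$ is regular, $g_\varepsilon\le g$, and $g_\varepsilon(1)\ge g(1)/2$. Moreover, $g_\varepsilon\to g$ locally uniformly on $(0,\infty)$. Dominated convergence gives $\Theta_\varepsilon\to\Theta$ locally uniformly, and the assertions follow. ∎

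## 3. Uniform estimates for the regularized problem.

In this section $g$ is regular, $f$ is smooth, and $w$ is any minimizer. Then $w$ solves an obstacle problem with the bounded right-hand side $f-g'(w)$. By standard theory [12], [19],

$$w\in H^2(\Omega)\cap C(\overline\Omega)\cap C^1(\Omega),\qquad \Delta w=(g'(w)-f)\mathbf 1_{\{w>0\}},$$

and $w$ is smooth in $\Omega_+=\{x\in\Omega: w(x)>0\}$. We use these facts only qualitatively. Set

$$v=\Theta(w),\qquad U=\beta-v,\qquad q=|\nabla v|,\qquad Z=1-q^2 .$$

Since $\Delta w=\varphi(v)\Delta v+\varphi'(v)q^2$, the equation becomes

$$\varphi(v)\Delta v=\varphi'(v)Z-f\quad\text{in }\Omega_+ . \tag{7}$$

**Lemma 3.** *We have $w\le C$ and $|\nabla w|^2\le2g(w)+Cw$ in $\Omega$. Consequently $\|v\|_{W^{1,\infty}(\Omega)}\le C$, and in $\Omega_+$*

$$\varphi(v)Z_-\le Cv,\qquad \varphi'(v)Z_-\le C,\qquad \varphi(v)\Delta v\ge-C . \tag{8}$$

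*Proof.* (i) We first construct barriers. Let $R=\operatorname{diam}\Omega$, and let $\rho(x)$ be the distance to the hyperplane containing a facet of $\Omega$. For a large constant $\Lambda$ put $\xi=\Lambda(3R\rho-\rho^2)$. Then $\xi\ge0$, $|\nabla\xi|\ge\Lambda R$, and $\Delta\xi=-2\Lambda$.

At a positive maximum of $w-b-\xi$ we would have $-f\le\Delta w\le\Delta b-2\Lambda$, which is impossible. Thus $w\le b+\xi\le C$.

Next let $\ell=\beta-\xi$. For large $\Lambda$ we have $\Delta\ell\ge\Lambda$ and $|\nabla\ell|^2\ge1+\Lambda$. Suppose that $\ell-v$ has a positive maximum at $x_0$, necessarily an interior point. If $v(x_0)>0$, then $\nabla v=\nabla\ell$ and $\Delta v\ge\Delta\ell$ at $x_0$. By (7) and (4), $-f(x_0)\ge\Lambda(\varphi+\varphi')\ge c\Lambda$, a contradiction.

If $v(x_0)=0$, then $w\ge\Phi(\ell-\ell(x_0))$. Near $0$ we have $\Phi(t)=\sigma t_+^2/2$ with $\sigma=g'(0)\ge\gamma_0$. Hence the mean of $w$ over $\partial B_r(x_0)$ is at least

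$$\frac{\sigma|\nabla\ell(x_0)|^2}{4d}r^2+o(r^2).$$

On the other hand, $w(x_0)=0$ and $\Delta w\le\sigma+\|f\|_\infty$, so this mean is at most $(\sigma+\|f\|_\infty)r^2/(2d)$. For large $\Lambda$ this is again a contradiction. Therefore $v\ge\beta-\xi$.

Using all facets, we obtain $|w-b|\le C\operatorname{dist}(\cdot,\partial\Omega)$. In a boundary strip of fixed width, it follows that $w\ge\frac12\min b$ and hence $|\Delta w|\le C$. The interior gradient estimate for $w-b$, applied in balls touching $\partial\Omega$, gives $|\nabla w|\le C$ in a strip of half that width.

(ii) Let $\eta(w)=\Lambda w-w^2/2$ with a new large constant $\Lambda$, and put

$$Q=\tfrac12|\nabla w|^2-g(w)-\eta(w).$$

Then $Q\le0$ in the boundary strip, and $Q=0$ on $\{w=0\}$. At a positive maximum of $Q$ we have $w>0$, $\nabla w\ne0$, and $D^2w\,\nabla w=(g'+\eta')\nabla w$. Thus $|D^2w|^2\ge(g'+\eta')^2$ there, and

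$$\begin{aligned}\Delta Q&=|D^2w|^2-(g'+\eta')(g'-f)+|\nabla w|^2-\nabla f\cdot\nabla w\\ &\ge(g'+\eta')(\eta'+f)-\tfrac14|\nabla f|^2>0 .\end{aligned}$$

This contradiction proves $Q\le0$.

(iii) The inequality just proved gives $a(v)Z_-\le Cw$. By (5), $q\le C$ in $\Omega_+$. As $v$ is continuous and vanishes on $\Omega\setminus\Omega_+$, it is Lipschitz. The first bound in (8) follows from $w\le v\varphi(v)$. The second follows from $\varphi'(v)w=g'(w)w\le g(w)=a(v)/2$, and the third from (7). ∎

**Lemma 4.** *Let $\kappa\ge0$ be a locally bounded Borel function with $\int_0^t\kappa\le\varphi(t)$ for all $t>0$. Then*

$$\int_{\Omega_+}\kappa(v)q^2\,\mathrm dx\le C .$$

*Proof.* By monotone convergence we may assume that $\kappa$ vanishes near $0$. With $\omega(t)=\int_0^t\kappa$, the integral equals

$$\int_{\partial\Omega}\omega(v)\,\partial_nv\,\mathrm dS-\int_{\Omega_+}\omega(v)\Delta v\,\mathrm dx .$$

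Since $0\le\omega\le\varphi$, this is bounded above by Lemma 3. ∎

Next we express the energy of a competitor in terms of $Z$. For $\tau,y>0$ let

$$j(\tau,y)=\varphi(\tau)\Big(1-\frac{\varphi(\tau)}{\varphi(y)}\Big),\qquad k(\tau,y)=\varphi(\tau)\big(\varphi'(\tau)-\varphi'(y)\big)+\varphi'(y)j(\tau,y), \tag{9}$$

and let $j=k=0$ for $\tau\le0$. Both functions have the sign of $y-\tau$. Hence

$$J(t,y)=\int_t^yj(\tau,y)\,\mathrm d\tau\ge0,\qquad K(t,y)=\int_t^yk(\tau,y)\,\mathrm d\tau\ge0$$

for all real $t$. We may also write $k=\varphi(\tau)\big(\varphi'(\tau)-\varphi'(y)\varphi(\tau)/\varphi(y)\big)$. For $0<\tau<y$, concavity therefore gives

$$k(\tau,y)\ge\varphi'(\tau)j(\tau,y),\qquad j(\tau,y)\le\varphi(y)-\varphi(\tau)\le\varphi'(\tau)(y-\tau). \tag{10}$$

Finally, in $\Omega_+$ we define

$$H(t)=-A(t)\Delta v+\tfrac12a(t)Z-f\Phi(t),\qquad A(t)=\int_0^ta ,$$

suppressing the dependence of $H$ on $x$. By (7), $H'(t)=k(t,v)Z-fj(t,v)$. Thus

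$$H(t)-H(v)=-K(t,v)Z+fJ(t,v). \tag{11}$$

**Lemma 5.** *Let $\tilde v$ be Lipschitz, with $\tilde v=\beta$ on $\partial\Omega$ and $\tilde v\le0$ on $\{v<\rho_0\}$ for some $\rho_0>0$. Then*

$$E(\tilde v)-m=\int_{\Omega_+}\Big(\frac12a(\tilde v)|\nabla\tilde v-\nabla v|^2+H(\tilde v)-H(v)\Big)\mathrm dx . \tag{12}$$

*Proof.* Both energy densities vanish outside $\Omega_+$. In $\Omega_+$,

$$\tfrac12a(\tilde v)(|\nabla\tilde v|^2+1)=\tfrac12a(\tilde v)|\nabla\tilde v-\nabla v|^2+\nabla A(\tilde v)\cdot\nabla v+\tfrac12a(\tilde v)Z .$$

Subtract the same formula with $v$ in place of $\tilde v$, and integrate $\nabla(A(\tilde v)-A(v))\cdot\nabla v$ by parts. There is no contribution from $\partial\Omega$. Near the contact set, insert a cutoff function of $v/\rho$ and let $\rho\to0$. This is legitimate because, for a regular law, $A(v)=O(v^3)$ and $\Delta v=O(1/v)$ as $v\to0$. ∎

We apply the lemma to the family

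$$v_s=v-sU=\beta-(1+s)U,\qquad 0<s\le1 .$$

Where $v\le\beta_0/2$ we have $v_s\le v-s\beta_0/2$. So these competitors move the layer into the detached region.

**Proposition 1.** *For $0<s\le1$,*

$$\int_{\Omega_+}\big(K(v_s,v)|Z|+J(v_s,v)\big)\mathrm dx\le Cs^2 . \tag{13}$$

*Proof.* Write $K=K(v_s,v)$, $J=J(v_s,v)$, and $r=s\|U\|_\infty\le Cs$. Both $K$ and $J$ are bounded because the law is regular. All integrals in $x$ are taken over $\Omega_+$.

(i) *We have $\int Jq^2\le Cs^2$.* Where $U\ge0$, (10) gives $J\le r(\varphi(v)-\varphi(v-r))$. The primitive of this function of $v$ is at most $r^2\varphi(v)$, so Lemma 4 applies. Where $U<0$, we have $v>\beta_0$. On $[v,v_s]$, $\varphi'$ is then bounded and $\varphi$ lies in $[c,C]$, so $J\le Cs^2$ pointwise.

(ii) *We have $\int KZ_-\le Cs^2$.* By (9), $K=B+\varphi'(v)J$ with

$$B=\int_{(v_s)_+}^v\varphi(\tau)\big(\varphi'(\tau)-\varphi'(v)\big)\mathrm d\tau .$$

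Note that $q>1$ wherever $Z_->0$. By (8), $\varphi'(v)JZ_-\le CJq^2$, which is covered by (i).

Where $U\ge0$, (8) gives $BZ_-\le C\kappa(v)q^2$ with

$$\kappa(t)=t\int_{(t-r)_+}^t\big(\varphi'(\tau)-\varphi'(t)\big)\mathrm d\tau\le t\int_{(t-r)_+}^t\min(y,r)|\varphi''(y)|\,\mathrm dy .$$

In the last integral $t\le y+r$, and $(y+r)\min(y,r)\le2ry$. Hence

$$\int_0^t\kappa\le2r^2\int_0^ty|\varphi''(y)|\,\mathrm dy=2r^2\big(\varphi(t)-t\varphi'(t)\big)\le2r^2\varphi(t).$$

Where $U<0$, we have $BZ_-\le C\kappa(v)q^2$ with

$$\kappa(t)=r\big(\varphi'(t)-\varphi'(t+r)\big)\mathbf 1_{\{t>\beta_0\}} .$$

Its primitive vanishes for $t\le\beta_0$ and is at most $r^2\varphi'(\beta_0)\le Cr^2\varphi(t)$ otherwise. In both cases Lemma 4 gives the claim.

(iii) Now we use minimality. Since $E(v_s)\ge m$, relations (11) and (12) together with (ii) yield

$$\int KZ_+\le Cs^2+\|f\|_\infty\int J . \tag{14}$$

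Let $\Lambda=2\|f\|_\infty+1$. Where $U\ge0$, split the integral defining $J$ according to whether $\varphi'(\tau)\ge\Lambda$ or not. By (10), $J\le K/\Lambda+\Lambda r^2$. Together with the pointwise bound in (i), this gives $J\le K/\Lambda+Cs^2$ everywhere. Since $1\le q^2+Z_+$ and $Z_+\le1$,

$$\int J\le\int Jq^2+\int JZ_+\le Cs^2+\frac1\Lambda\int KZ_+ .$$

Inserting this into (14) and absorbing the last term proves (13). ∎

**Theorem 1.** *Assume (1) and (2), with $g$ regular and $f$ smooth. For every minimizer $w=\Phi(v)$ and every $r>0$,*

$$\frac1{r^2}\int_{\{0<v<4r\}}a(v)|Z|\,\mathrm dx+\int_{\{v\ge4r\}}\varphi'(v-r)^2|Z|\,\mathrm dx\le C, \tag{15}$$

$$\int_{\Omega_+}a(v)|D^2v|^2\,\mathrm dx\le C . \tag{16}$$

*The constant does not depend on $g$ or $r$.*

*Proof.* (i) If $v\ge\max(4r,\beta_0/2)$, then $\varphi'(v-r)\le C$. Hence (15) is trivial for $r>\beta_0/8$, and for smaller $r$ only the set $\{v<\beta_0/2\}$ matters. Take $s=8r/\beta_0$, so that $v_s\le v-4r$ on this set.

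If $v<4r$, then $v_s<0$. Since $\varphi'(v)A(v)\le\int_0^v\varphi^2\varphi'=\varphi(v)^3/3$, we get

$$K(v_s,v)=\frac12a(v)-\frac{\varphi'(v)}{\varphi(v)}A(v)\ge\frac16a(v).$$

If $v\ge4r$ and $v-2r<\tau<v-r$, then

$$\varphi(\tau)\ge\tfrac12\varphi(v),\qquad \varphi'(\tau)\ge\varphi'(v-r),\qquad \varphi(v)-\varphi(\tau)\ge\varphi'(v-r)(v-r-\tau).$$

By (10), $K(v_s,v)\ge\frac14r^2\varphi'(v-r)^2$. Thus (15) follows from (13).

(ii) Let $W=(\varphi')^2-\varphi\varphi''$, a sum of two nonnegative terms. As $s\to0$, we have $K(v_s,v)/s^2\to\frac12U^2W(v)$ in $\Omega_+$. Fatou's lemma and (13) give

$$\int_{\{0<v<\beta_0/2\}}W(v)|Z|\,\mathrm dx\le C . \tag{17}$$

For $\rho<\beta_0/8$ choose a smooth cutoff $\zeta$ which rises from $0$ to $1$ on $[\rho,2\rho]$ and falls back to $0$ on $[\beta_0/4,\beta_0/2]$. We require $|\zeta'|^2+|\zeta''|\le C\rho^{-2}$ on the first interval and $|\zeta'|+|\zeta''|\le C$ on the second. Put

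$$\omega=a\zeta,\qquad \kappa=2\varphi'+\varphi|\zeta'|,\qquad \widehat W=1+W+\rho^{-2}a\,\mathbf 1_{(0,2\rho)} .$$

Then $|\omega'|\le\varphi\kappa$ and $\kappa+\kappa^2+|\omega''|\le C\widehat W$. The primitive of $\kappa$ is at most $4\varphi$.

Multiply the identity

$$\operatorname{div}\big(\Delta v\,\nabla v+\tfrac12\nabla Z\big)=(\Delta v)^2-|D^2v|^2$$

by $\omega(v)$, which has compact support in $\Omega_+$. Two integrations by parts give

$$\int\omega|D^2v|^2=\int\Big(\omega(\Delta v)^2+\omega'\big(q^2-\tfrac12Z\big)\Delta v-\tfrac12\omega''q^2Z\Big).$$

By (7), $\varphi|\Delta v|\le\kappa|Z|+C$. As $q$ and $Z$ are bounded, the right-hand side is at most

$$C\int_{\{0<v<\beta_0/2\}}\big(1+\widehat W(v)|Z|+\kappa(v)q^2\big)\mathrm dx .$$

This is bounded independently of $\rho$ by (15), (17), and Lemma 4. Letting $\rho\to0$ proves (16) on $\{0<v\le\beta_0/4\}$.

(iii) Let $\xi$ be smooth, with $\xi(t)=0$ for $t\le\beta_0/8$ and $\xi(t)=t$ for $t\ge\beta_0/4$. By (7) and Lemma 3, the function $\xi(v)-\beta\in H^1_0(\Omega)$ has a uniformly bounded Laplacian. Since $\Omega$ is convex, its $H^2$-norm is uniformly bounded [12]. This proves (16) on the remaining set. ∎

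## 4. Finite element approximation of the problem.

We return to general data (1) and (2). Consider conforming, shape-regular, quasi-uniform triangulations of $\Omega$ into simplices of maximal diameter $h$. Let $V_h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions, and let $\mathcal K_h\subset\mathcal K$ be as in the introduction.

The next result contains two parameters, $s$ and $\varrho$, whose freedom will be needed in section 5.

**Proposition 2.** *There are constants $h_0$, $C_0$, $M_0$, $C$ with the following property. For $h\le h_0$ and $0<\varrho\le h^2$ there is $U_h\in V_h$, with nodal values in $\varrho\mathbb Z$ and $|\nabla U_h|\le M_0/2$, such that*

$$E\big(\beta-(1+s)U_h\big)\le m+Cs^2\qquad\text{for all } s\in[C_0h,1]. \tag{18}$$

*Proof.* (i) First let $g$ be regular and $f$ smooth, and use the notation of section 3. Let $U_h$ be the Scott–Zhang interpolant [23] of $U$, with its nodal values rounded to $\varrho\mathbb Z$. Rounding changes the function by at most $h^2$ and its gradient by at most $Ch$. As $U$ is uniformly Lipschitz, $\nabla U_h$ is uniformly bounded. Put

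$$e=(1+s)(U-U_h),\qquad \tilde v=\beta-(1+s)U_h=v_s+e .$$

Then $|e|\le C_1h$.

Let $L\ge1$ be a uniform Lipschitz constant for $v$, and set $S=\{v\ge4Lh\}$. On the patch around a simplex which meets $S$, the function $v$ is positive and varies by a factor of at most $3$. By (4), $a(v)$ varies by a factor of at most $9$. The local interpolation estimates and (16) therefore give

$$\int_Sa(v)\big(e^2+h^2|\nabla e|^2\big)\mathrm dx\le Ch^4\int_{\Omega_+}a(v)\big(1+|D^2U|^2\big)\mathrm dx\le Ch^4 . \tag{19}$$

Choose $C_0=2(4L+C_1)/\beta_0$ and $h_0=1/C_0$. Outside $S$ we have $v<4Lh\le\beta_0/2$, and for $s\ge C_0h$

$$v_s+|e|\le4Lh-s\beta_0/2+C_1h\le0 .$$

Hence Lemma 5 applies to $\tilde v$, and $a(\tilde v)=H(\tilde v)=H(v_s)=0$ in $\Omega_+\setminus S$. Thus

$$E(\tilde v)-m=\frac12\int_Sa(\tilde v)|\nabla e-s\nabla U|^2+\int_{\Omega_+}\big(H(v_s)-H(v)\big)+\int_S\big(H(\tilde v)-H(v_s)\big). \tag{20}$$

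On $S$, every $t$ between $v_s$ and $\tilde v$ satisfies $t\le Cv$. Indeed, $t\le v+C_1h$ where $U\ge0$, and $v>\beta_0$ where $U<0$. By (4), $\varphi(t)\le C\varphi(v)$ for such $t$.

The first term in (20) is therefore at most $C(h^2+s^2)$, by (19). The second is at most $Cs^2$, by (11) and (13). For the third we use

$$|H(\tilde v)-H(v_s)|\le C\varphi(v)|e|\big(\varphi(v)|\Delta v|+1\big)+\tfrac12|a(\tilde v)-a(v_s)|\,|Z| .$$

By (16), (19), and the Cauchy–Schwarz inequality, the first summand contributes at most $Ch^2$. Let $r=s\|U\|_\infty+C_1h\le Cs$. On $S$,

$$|a(\tilde v)-a(v_s)|\le\begin{cases}Ca(v)&\text{if } v<4r,\\ C\varphi(v)|e|\,\varphi'(v-r)&\text{if } v\ge4r .\end{cases}$$

By (15), the first region contributes at most $Cr^2$. By (15), (19), and $Z^2\le C|Z|$, the second contributes at most $Ch^2$. This proves (18).

(ii) In the general case take $g_\varepsilon$ from Lemma 2, and take smooth $f_\varepsilon\to f$ uniformly with bounded Lipschitz norms. Since $g_\varepsilon\le g$, the minimal energies satisfy $\limsup m_\varepsilon\le m$. The functions $U_h$ provided by (i) belong to a finite set, so one of them serves for a sequence $\varepsilon\to0$.

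If $t_\varepsilon\to t$, then $\liminf a_\varepsilon(t_\varepsilon)\ge a(t)$, by Lemma 2 and because $a(0)=0$. Fatou's lemma in (6) now transfers (18) to the limit for every $s$. ∎

**Theorem 2.** *Let $\Omega\subset\mathbb R^d$ be a convex polytope with a shape-regular quasi-uniform mesh, and assume (1). For every law (2),*

$$0\le\inf_{\mathcal K_h}T-\min_{\mathcal K}T\le Ch^2 .$$

*The constant depends only on $\Omega$, $b$, $\|f\|_{C^{0,1}}$, $\gamma_0$, $\gamma_1$, and the mesh regularity. In particular, for fixed $\gamma$, one constant serves for (DL) with all $0<\delta\le1$ and for (BL).*

*Proof.* The lower bound holds since $\mathcal K_h\subset\mathcal K$. For $h\le h_0$ take $s=C_0h$ in (18). For $h>h_0$ take $U_h=0$, noting that $T(b)-m\le C$. ∎

### 4.1. Convergence of displacements and contact sets.

At a snap-through there are several minimizers, and an estimate of the distance to a prescribed one cannot hold. Such estimates do hold on average over a parameter. The argument is a quantitative form of the comparison principle of Topkis [25].

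Let either $\Psi(w)=w$ or $\Psi(w)=g(w)$, and set

$$T_t(w)=T(w)-t\int_\Omega\Psi(w)\,\mathrm dx,\qquad |t|\le\tfrac12 .$$

The first choice varies the load, and the second varies the strength of cohesion. The set $\mathcal K_h$ does not depend on $t$, since multiplying $g$ by a constant only rescales the argument of $\Phi$.

**Corollary 1.** *Under the assumptions of Theorem 2, let $w_t$ be any minimizer of $T_t$ over $\mathcal K$. Let $w_{t,h}\in\mathcal K_h$ satisfy $T_t(w_{t,h})\le\inf_{\mathcal K_h}T_t+h^2$. For small $h$ and $|t|\le1/4$,*

$$\|\Psi(w_{t,h})-\Psi(w_t)\|_{L^1(\Omega)}\le R_h(t),\qquad\text{where}\quad\int_{-1/4}^{1/4}R_h(t)\,\mathrm dt\le Ch .$$

*If $\Psi=g$, then also $\|\nabla(w_{t,h}-w_t)\|^2_{L^2(\Omega)}\le CR_h(t)$.*

*Proof.* Let $m_t=\min T_t$. By Theorem 2, $T_t(w_{t,h})\le m_t+\epsilon^2$ with $\epsilon=Ch\le1/4$. For $t<t'$ and $y,z\in\mathcal K$,

$$T_t(\min(y,z))+T_{t'}(\max(y,z))=T_t(y)+T_{t'}(z)-(t'-t)\int(\Psi(y)-\Psi(z))_+ .$$

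Consequently,

$$(t'-t)\int(\Psi(y)-\Psi(z))_+\le\big(T_t(y)-m_t\big)+\big(T_{t'}(z)-m_{t'}\big).$$

In particular, $\Psi(w_t)$ is nondecreasing in $t$. So is $F(t)=\int\Psi(w_t)$, which is uniformly bounded by coercivity. Comparing $w_{t,h}$ with $w_{t+\epsilon}$ and with $w_{t-\epsilon}$ gives the first estimate with

$$R_h(t)=2\epsilon+F(t+\epsilon)-F(t-\epsilon),$$

whose integral is at most $C\epsilon$.

If $\Psi=g$, we use $T_t(\frac12(w_{t,h}+w_t))\ge m_t$, the parallelogram law, and the monotonicity of $g$. They give

$$\tfrac14\|\nabla(w_{t,h}-w_t)\|_{L^2}^2\le\epsilon^2+(1-t)\|g(w_{t,h})-g(w_t)\|_{L^1},$$

which is the last assertion. ∎

For (BL), the quantity $\|g(w_{t,h})-g(w_t)\|_{L^1}$ is $\gamma$ times the measure of the symmetric difference of the contact sets. The rates in Corollary 1 are uniform in the law, but we do not claim that they are optimal.

## 5. Global solution of the discrete problem.

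Let $N_i$ denote the nodal basis functions. In this section the meshes are assumed to be *uniformly acute*: for some fixed $c_A>0$,

$$\nabla N_i\cdot\nabla N_l\le-c_Ah^{-2}\quad\text{on every simplex having the vertices } i\ne l . \tag{21}$$

This is the classical condition for a discrete maximum principle in the presence of lower-order terms [6]. In the plane it holds for the uniform refinements, into similar triangles, of any acute triangulation.

Fix $M\ge M_0$, and let

$$P_h=\{U\in V_h:\ |U(z)-U(z')|\le Mh\ \text{ for every edge } zz'\}.$$

This set is convex and closed under the nodewise maximum $\vee$ and minimum $\wedge$. In this section constants may also depend on $M$ and $c_A$, so $|U|+|\nabla U|\le C$ on $P_h$. For a real parameter $n\ge1$ define the averaged energy

$$\bar E(U)=\int_0^1n\lambda^{n-1}E(\beta-\lambda U)\,\mathrm d\lambda . \tag{22}$$

It is an average of energies of functions in $\mathcal K_h$, so $\bar E\ge m$.

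**Lemma 6.** *Assume (21). There are $n_0,\nu_0>0$, independent of $g$ and $h$, such that for $n_0\le n\le\nu_0/h$*

$$\bar E(U\vee U')+\bar E(U\wedge U')\le\bar E(U)+\bar E(U')\qquad\text{for all }U,U'\in P_h . \tag{23}$$

*Proof.* Since $\beta>0$, we have $\beta(x)-\lambda U(x)\ne0$ for almost all $(x,\lambda)$. By Lemma 2 and dominated convergence, it suffices to treat a regular law. Then $a$ and $\Phi$ are locally $C^{1,1}$ and are smooth away from $0$. We can write $\bar E(U)=\int_\Omega G(x,U,\nabla U)\,\mathrm dx$ with

$$G(x,y,p)=\int_0^1n\lambda^{n-1}\Big(\frac12a(\beta-\lambda y)\mu(\lambda)-f\Phi(\beta-\lambda y)\Big)\mathrm d\lambda,\qquad \mu(\lambda)=1+|\nabla\beta-\lambda p|^2 .$$

This function is $C^2$ in $(y,p)$. Put $\alpha=\int_0^1n\lambda^{n-1}a(\beta-\lambda y)\,\mathrm d\lambda$. We claim that, for $|y|+|p|\le C$,

$$G_{pp}=\tilde\alpha I\ \text{ with }\ \tilde\alpha\ge c\alpha,\qquad |G_{yp}|\le Cn\alpha,\qquad G_{yy}\le Cn^2\alpha . \tag{24}$$

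Here $\tilde\alpha=\int_0^1n\lambda^{n+1}a\,\mathrm d\lambda$. There is a constant $\lambda_0\in(0,1]$ such that $a(\beta-\lambda y)\in[c,C]$ for $\lambda\le\lambda_0$. The contribution of $(0,\lambda_0/2)$ to $\alpha$ is therefore at most $C$ times that of $(\lambda_0/2,\lambda_0)$. This gives $\tilde\alpha\ge c\alpha$.

The other two derivatives satisfy

$$|G_{yp}|\le C\int_0^1n\lambda^{n+1}a'\,\mathrm d\lambda,\qquad G_{yy}\le\int_0^1n\lambda^{n+1}\big(\tfrac12\mu a''+C\Phi''\big)\mathrm d\lambda ,$$

where the argument is $\beta-\lambda y$ and we used $a',\Phi''\ge0$. If $y\le\beta_0/2$, this argument is at least $\beta_0/2$. Then $\alpha\ge c$, while $a'$, $\Phi''$, and $a''\le2(\varphi')^2$ are bounded above. So (24) holds in this case.

Now let $y>\beta_0/2$, and let $F$ be $a$ or $\Phi$. Suppose that $\pi(0)=\pi'(0)=0$ and $\pi(1),\pi'(1)\ge0$. Since $F,F'\ge0$, integration by parts in $\lambda$ gives

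$$\int_0^1\pi F'\,\mathrm d\lambda\le\frac1y\int_0^1\pi'F\,\mathrm d\lambda,\qquad \int_0^1\pi F''\,\mathrm d\lambda\le\frac1{y^2}\int_0^1\pi''F\,\mathrm d\lambda .$$

We take $\pi=\lambda^{n+1}$ and $\pi=\lambda^{n+1}\mu$. The latter has $\pi'(1)\ge0$ for $n\ge n_0$, since $\mu\ge1$ and $|\mu'|\le C$. In both cases $|\pi'|\le Cn\lambda^{n-1}$ and $|\pi''|\le Cn^2\lambda^{n-1}$. Together with $\Phi\le Ca$ from (5), this proves (24).

For $i\ne l$, the mixed derivative of $\bar E$ with respect to the nodal values is the integral of

$$\tilde\alpha\,\nabla N_i\cdot\nabla N_l+G_{yp}\cdot\nabla(N_iN_l)+G_{yy}N_iN_l$$

over the simplices containing both nodes. By (21) and (24), this integrand is at most $\alpha h^{-2}(-c+Cnh+Cn^2h^2)$. It is nonpositive if $\nu_0$ is small.

The parallelogram with corners $U\wedge U'$, $U$, $U'$, $U\vee U'$ lies in $P_h$. Its two edge vectors have nonnegative nodal values and disjoint nodal supports. Integrating the mixed second derivative over it yields (23). ∎

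Let $\mathcal L_h$ be the finite set of those $U\in P_h$ whose nodal values lie in $h^2\mathbb Z$.

**Algorithm 1.**

(0) Fix $M\ge M_0$ and $0<\nu\le\nu_0$; set $n=\nu/h$ and $I=\lceil h^{-2}\rceil$.

(1) Compute a minimizer $U^\star$ of $\bar E$ over $\mathcal L_h$ by submodular minimization.

(2) Find $\lambda^\star\in\{0,1/I,\dots,1\}$ which minimizes $E(\beta-\lambda U^\star)$.

(3) Return $w_h^\star=\Phi(\beta-\lambda^\star U^\star)$.

For step (1) we use the following result [22]. A submodular function on a family of subsets of a finite set, specified by implications between elements and by elements forced in or out, can be minimized with a number of evaluations and arithmetic operations that is polynomial in the size of the set.

**Theorem 3.** *Assume (21) and the hypotheses of Theorem 2. There are $h_1$ and $C$, which depend also on $M$, $\nu$, and $c_A$ but not on the law, such that for $h\le h_1$ the output of Algorithm 1 satisfies*

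$$0\le T(w_h^\star)-\min_{\mathcal K}T\le Ch^2|\log h|^2 .$$

*The number of arithmetic operations and of exact evaluations of $E$ and $\bar E$ is bounded by a polynomial in $1/h$ that is independent of the law.*

*Proof.* Encode $U\in\mathcal L_h$ by the set of pairs $(z,i)$ with $ih^2\le U(z)$, where $z$ is a node and $|i|\le Ch^{-2}$. There are $O(h^{-d-2})$ such pairs. The operations $\vee$ and $\wedge$ become union and intersection, and the constraints defining $\mathcal L_h$ become implications or forced elements. For small $h$ we have $n\ge n_0$. Lemma 6 and [22] then give the complexity bound.

Define $s_0$ by $1+s_0=(1+C_0h)h^{-2/n}$. For small $h$ we have $s_0\le Ch|\log h|\le1$. Take $U_h$ from Proposition 2 with $\varrho=h^2/(1+s_0)$. Then $\hat U=(1+s_0)U_h\in\mathcal L_h$.

If $h^{2/n}\le\lambda\le1$, then $\lambda\hat U=(1+s)U_h$ with $C_0h\le s\le s_0$. By (18), $E(\beta-\lambda\hat U)\le m+Cs_0^2$. The remaining values of $\lambda$ have total weight $h^2$ in (22), and for them $E(\beta-\lambda\hat U)\le m+C$. Hence

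$$\bar E(U^\star)\le\bar E(\hat U)\le m+Ch^2|\log h|^2 .$$

Some $\lambda\in[0,1]$ satisfies $E(\beta-\lambda U^\star)\le\bar E(U^\star)$. For $\lambda\le\lambda'\le1$ we have

$$E(\beta-\lambda'U^\star)\le E(\beta-\lambda U^\star)+C(\lambda'-\lambda).$$

Indeed, $a(\beta-\lambda U^\star)$ is nonincreasing in $\lambda$ where $U^\star\ge0$, and it is uniformly Lipschitz in $\lambda$ where $U^\star<0$. The other factors in (6) are uniformly Lipschitz in $\lambda$. Rounding $\lambda$ upward to the grid of step (2) therefore costs at most $Ch^2$. ∎

The theorem shows that nearly second-order accuracy is compatible with guaranteed global minimization. The degree of the polynomial has not been optimized.

## 6. Comparison between the transformed and the standard discretization.

We conclude with two lower bounds. The first shows that standard linear elements do not satisfy (EE). The second shows that the exponent in (EE) cannot be improved.

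**Proposition 3.** *Let $\Omega$ and the meshes be as in Theorem 2.*

(a) *Take (DL) with $f=0$, $b=1$, and a sufficiently large fixed $\gamma$. There are $c,\delta_0>0$ such that, for $h\le\delta\le\delta_0$, every nonnegative $w_h\in1+V_h$ satisfies $T(w_h)-m\ge ch^2/\delta$.*

(b) *Take (BL) with $f=b=1$. For small $h$, every $w_h\in\mathcal K_h$ satisfies $T(w_h)-m\ge ch^2$.*

*Proof.* For a ball $B_\rho(x_0)$ let $\chi=(\rho^2-|x-x_0|^2)_+/(2d)$. Then $\int|\nabla\chi|^2=\int\chi=c\rho^{d+2}$. If $w_h$ is affine in the ball, then $\int\nabla w_h\cdot\nabla\chi=0$.

(a) Fix a function in $\mathcal K$ whose support has measure at most $|\Omega|/8$. For large $\gamma$ it shows that $m\le\gamma|\Omega|/4$ for all $\delta$. We may assume $T(w_h)\le m+\delta$, since $\delta\ge h^2/\delta$.

The competitor $(w_h-\delta)_+/(1-\delta)$ has no more cohesive energy than $w_h$. Comparing with it gives

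$$\int_{\{w_h<\delta\}}|\nabla w_h|^2\,\mathrm dx\le C\delta . \tag{25}$$

For small $\delta$, the bound on $T(w_h)$ also gives $|\{w_h<\delta/2\}|\ge|\Omega|/4$. Let $D=\{\delta/2<w_h<3\delta/4\}$. The Poincaré inequality in $W_0^{1,1}(\Omega)$, applied to $\min((3\delta/4-w_h)_+,\delta/4)$, yields $\int_D|\nabla w_h|\ge c\delta$.

By (25), the part of $D$ where $|\nabla w_h|>R$ contributes at most $C\delta/R$ to this integral. Fixing $R$ large, we find at least $c\delta h^{-d}$ simplices which meet $D$ and on which $|\nabla w_h|\le R$. Since $h\le\delta$, each of them contains a ball of radius $\rho=ch$ in which $\delta/4<w_h<\delta$. We take $c$ so small that $(\gamma/\delta)\chi\le\delta/4$.

Subtracting $(\gamma/\delta)\chi$ in one such ball keeps the function admissible and lowers $T$ by $c\delta^{-2}h^{d+2}$. Summation over these disjoint balls proves (a).

(b) Here $w_h$ is the positive part of a piecewise linear function. We may assume $T(w_h)\le m+1$, so that $\|w_h\|_{H^1}\le C$. As $w_h=1$ on $\partial\Omega$, the multiplicative trace inequality gives $\|w_h\|_{L^2}\ge c$.

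On the union of the simplices in which $w_h$ vanishes on at least half of the volume, the Poincaré inequality bounds its $L^2$-norm by $Ch$. By the Sobolev and Hölder inequalities, the other simplices have total measure at least $c$. In each of them, $\{w_h>0\}$ is a convex set of volume at least $ch^d$ and diameter at most $h$. It therefore contains a ball of radius $ch$. Adding $\chi$ in these balls lowers $T$ by at least $ch^{-d}h^{d+2}$. ∎

Taking $\delta=h$ in (a), we see that standard linear elements on quasi-uniform meshes need at least $c\,\epsilon^{-d}$ unknowns to reach the energy accuracy $\epsilon$ for all cohesion lengths. By Theorem 2, the transformed elements reach it with $O(\epsilon^{-d/2})$ unknowns, which is the count for the Poisson equation.
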